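# Global Trajectory Optimization at FFT Cost for Analytic Problems with Boundedly Many Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Birkhoff matrix on $N$ Chebyshev points can be applied in $\mathcal O(N\log N)$ operations. We show that a nonconvex trajectory optimization problem can be solved globally at a cost of the same order, under two hypotheses. Fix a problem with endpoint and path constraints that depends on a parameter $s$, such as the initial state, in a compact set. The first hypothesis is that the data are analytic and can be evaluated at complex arguments. The second is that, for every $s$, some global minimizer consists of boundedly many analytic arcs, of finitely many types and bounded duration, in fixed compact sets. Then one program computes a $p$-bit global solution with $\mathcal O(p\log p)$ operations on $\mathcal O(p)$-digit numbers and $\mathcal O(p)$ function calls. Accuracy is understood up to a change of $2^{-p}$ in $s$. The bound is uniform in $s$ and requires no guess, uniqueness, constraint qualification or second-order sufficient condition. In the worst case, the order of the number of function calls is optimal, and the operation count is optimal up to the logarithm. The program and its constants depend on the problem, and the proof of its existence is not constructive.

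## I. Introduction

In real-time optimal control, one trajectory optimization problem is solved repeatedly as the initial state changes. Each solution must arrive before a deadline. The relevant measure of speed is therefore the cost of a complete solution at the least favorable state.

Ross [1] proposed universal Birkhoff interpolants as a foundation for fast trajectory optimization, following the well-conditioned collocation method of Wang, Samson and Zhao [2]. He measures speed by computational complexity. Since no complexity theory was available for the whole process, he assesses its components: the convergence rate, the condition number, and the cost of a matrix-vector product by the fast Fourier transform (FFT) [3]. Recent work extends the construction and its conditioning to other grids [4]. These results leave open how many products a solution requires.

Partial answers come from several fields.

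- Gauss collocation converges spectrally near a smooth solution under a strong convexity condition [5]. This bounds the size of the discrete problem, but not the work of solving it.
- The spectral method of Olver and Townsend [6] solves a linear differential equation in time linear in the number of unknowns. Its cost is quadratic in the number of terms needed to resolve the coefficients.
- Newton iteration computes power series solutions of differential equations in quasi-linear time [7, 8]. Combined with shooting, this is a route to quasi-linear cost near one nondegenerate extremal, given a good guess.
- Analytic functions can be maximized in time polynomial in the number $p$ of correct bits; see [9] for one variable. The natural method in $d$ variables uses a polynomial approximation with on the order of $p^d$ coefficients.
- Some regularity is needed, since merely Lipschitz differential equations can have PSPACE-hard solutions [10].

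Nonconvex problems have states where minimizers are multiple or degenerate, and the local theory gives no uniform bound near such states. We know of no earlier quasi-linear bound that holds across them.

This paper proves the following.

1. Fix an analytic problem that satisfies the two hypotheses of Section VI. A $p$-bit global solution, for a parameter within $2^{-p}$ of the given one, costs $\mathcal O(p\log p)$ operations and $\mathcal O(p)$ function calls (Theorem 3). This is the cost of boundedly many Birkhoff products on a grid of $\mathcal O(p)$ points. The dimension affects only the constants.
2. The hypothesis on arcs holds automatically in two cases (Corollaries 1 and 2). The first is control-affine dynamics of linear growth with quadratic control cost, free control and free terminal state, and state costs bounded below. The second is linear dynamics with a box of controls and nonconvex endpoint data.
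3. For some problems, $\Omega(p)$ function calls are necessary. Without the hypothesis on arcs, a piecewise polynomial solution can need exponentially many coefficients (Section VII).

The proof treats the cost bound as an algebraic property. Call an analytic function *fast* if it can be evaluated at the cost in item 1. A Birkhoff iteration shows that flows are fast. We then show that fast functions are closed under Weierstrass division. Variables can therefore be eliminated from a degenerate system of fast equations, at the price of a constant factor for each variable.

Several ingredients are borrowed. The iteration of Section III adapts the doubling scheme of [7, 8] to Chebyshev grids. The elimination follows Denef and van den Dries [11], and van den Dries [12] applied that method to subrings closed under Weierstrass division. Projection and lifting come from Collins [13]. Theorem 2 is an analytic counterpart of Renegar's bounds for approximating solutions of polynomial problems [14]. The use of bounded switching and subanalytic sets in optimal synthesis goes back to Brunovský [15] and Sussmann [16]. The new steps are the proof that the cost bound survives division and elimination in finite precision, and the resulting theorem for optimal control.

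## II. How Should the Cost of a Solution Be Measured?

### A. Operations and Budgets

A *program* is a finite deterministic algorithm. It may store finitely many rational constants, but no real constants. An *operation* is an arithmetic operation or comparison on binary fixed-point numbers, or a function call. A function call returns the value of a data function at a complex point, to the working precision.

**Definition 1.** A task is done *within budget $q$* if it takes $\mathcal O(q\log q)$ operations, of which $\mathcal O(q)$ are function calls, on numbers with $\mathcal O(q)$ digits. Inputs are read to $\mathcal O(q)$ digits.

Boundedly many tasks of budget $\mathcal O(q)$ fit within budget $q$. So does a sequence of tasks with budgets $q,q/2,q/4,\dots$.

**Definition 2.** A real analytic function is *fast* if each point of its domain has a complex neighborhood on which one program evaluates the holomorphic extension with error at most $2^{-q}$, within budget $q$, for every $q\ge2$.

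The same term applies to germs and to constants. On a compact set, finitely many local programs can be merged, because a test of fixed precision selects one that applies.

A *box* is a product of compact intervals with rational endpoints, possibly degenerate. The letter $C$ denotes constants independent of the precision and of the input.

### B. The Difficulty at Degenerate Minimizers

Consider the problem of minimizing $\cos x(1)+\frac12\int_0^1u^2\,dt$ subject to $\dot x=u$ and $x(0)=s$. The optimal terminal state $y$ solves Kepler's equation with unit eccentricity,
$$y-\sin y=s .$$
At $s=0$ the root is triple. Newton's method from a nearby guess then needs on the order of $p$ steps to gain $p$ bits, and the same happens for sufficiently small $s\ne0$. If each step is a shooting computation at the current precision, the total cost is at least quadratic in $p$. A uniform bound must deal with every singularity of this kind, including continua of minimizers.

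### C. Classical Results Used in the Proofs

**(F1)** The ring of real analytic germs at a point is a Noetherian local domain in which Weierstrass preparation and division hold. If $\mathfrak m$ is its maximal ideal, every ideal $I$ equals $\bigcap_l(I+\mathfrak m^l)$ (Krull). Elements of $I$ that span $I/\mathfrak mI$ generate $I$ (Nakayama).

**(F2)** Sets defined from analytic inequalities on boxes by Boolean operations and bounded quantifiers are subanalytic. Let $\phi,\psi$ be continuous subanalytic functions on a compact subanalytic set, with $\psi=0$ wherever $\phi=0$. Then $|\psi|^\nu\le C|\phi|$ for some $\nu$ and $C$ (Łojasiewicz). See [11, 17].

**(F3)** For monic complex polynomials of fixed degree with bounded coefficients, all roots, with multiplicity, can be computed to within $2^{-q}$ by $\mathcal O(q)$ operations on $\mathcal O(q)$-digit numbers [18].

**(F4)** A real polynomial of degree at most $2k$ is nonnegative on $[t_1,t_2]$ if and only if it equals $A^2+(t-t_1)(t_2-t)B^2$ for real polynomials with $\deg A\le k$ and $\deg B\le k-1$ (Markov–Lukács [19]).

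## III. Birkhoff Integration at the Cost of Boundedly Many Products

Let $N$ be a power of two, and let $\ell_j$ be the Lagrange polynomials of the grid $\tau_j=-\cos(j\pi/N)$, $0\le j\le N$. As in [1], a Birkhoff interpolant has the form
$$\tilde z(\tau)=z^a+\sum_{j=0}^Nv_jB_j(\tau),\qquad B_j(\tau)=\int_{-1}^\tau\ell_j .$$
The $v_j$ are its virtual variables, and $\mathbf B_N=[B_j(\tau_i)]$ is the Birkhoff matrix.

This matrix integrates polynomials of degree $N$ exactly. The Lebesgue constant of the grid and $\|\mathbf B_N\|_\infty$ are at most $CN$. Multiplication by $\mathbf B_N$, and evaluation of $\tilde z$ and $\dot{\tilde z}$ on the doubled grid, take $\mathcal O(N\log N)$ operations by the FFT [3, 20].

**Proposition 1.** *Let $\Phi$ be an analytic vector field whose holomorphic extension can be evaluated in $\mathcal O(1)$ operations. Suppose that the solution of $\dot z=\Phi(z)$, $z(-1)=z^a$, exists on $[-1,1]$ for $z^a=\bar z$. For all $z^a$ in a complex neighborhood of $\bar z$, a Birkhoff interpolant with $N=\mathcal O(q)$ and $C^1$ error at most $2^{-q}$ can be computed within budget $q$. Moreover, the flow of $\Phi$ is a fast function of the initial point and the time.*

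*Proof.* Put $A=\Phi'(z)$, and let $\dot\Psi=A\Psi$, $\Psi(-1)=I$. The functions $z,\Psi,\Psi^{-1}$ are holomorphic and bounded on a fixed neighborhood of $[-1,1]$, uniformly for $z^a$ near $\bar z$. By Bernstein's theorem [20], there is $\varrho>1$ such that they, their derivatives and products of two of these lie within $C\varrho^{-N}$ of polynomials of degree $N-1$ on $[-1,1]$.

Suppose that $\tilde z,\tilde\Psi$ are Birkhoff interpolants on grid $N$, with initial values $z^a,I$, and with small $C^1$ error $\eta_N$. At the nodes of grid $2N$, compute
$$\begin{aligned}
z^+&=\tilde z+\tilde\Psi\,\mathbf B_{2N}\big[\tilde\Psi^{-1}(\Phi(\tilde z)-\dot{\tilde z})\big],\\
\Psi^+&=\tilde\Psi+\tilde\Psi\,\mathbf B_{2N}\big[\tilde\Psi^{-1}(\Phi'(z^+)\tilde\Psi-\dot{\tilde\Psi})\big].
\end{aligned}\tag{1}$$
Here $\mathbf B_{2N}$ acts on the node index, and all other products are taken node by node. The new interpolants have virtual variables $\Phi(z^+)$ and $\Phi'(z^+)\Psi^+$.

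Write $r=z-\tilde z$ and $G=\Psi^{-1}r$, so that $G(-1)=0$. Since
$$\Phi(\tilde z)-\dot{\tilde z}=\dot r-Ar+\mathcal O(\eta_N^2),$$
the first bracket in (1) equals $\dot G+\mathcal O(\eta_N^2)$. Also,
$$\dot G=(\Psi^{-1}z)^{\cdot}-(\Psi^{-1})^{\cdot}\,\tilde z-\Psi^{-1}\dot{\tilde z}.$$
As $\deg\tilde z\le N+1$, this function is within $C\varrho^{-N}$ of a polynomial of degree $2N$, which $\mathbf B_{2N}$ integrates exactly. With $\xi=\eta_N^2+\varrho^{-N}$, we obtain
$$z^+=\tilde z+\tilde\Psi\Psi^{-1}r+\mathcal O(N\xi)=z+\mathcal O(N\xi).$$

Now take $r=\Psi-\tilde\Psi$. The second bracket equals $(\Psi^{-1}r)^{\cdot}+\mathcal O(N\xi)$, and the same argument gives $\Psi^+=\Psi+\mathcal O(N^2\xi)$. Interpolating the new virtual variables yields
$$\eta_{2N}\le C_0N^3(\eta_N^2+\varrho^{-N}).\tag{2}$$

We obtain $\Phi'$ from difference quotients with $\mathcal O(N)$ digits. All other rounding errors are amplified by at most a power of $N$. Hence $\mathcal O(N)$ digits suffice for (2), and the step is within budget $N$.

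Let $\theta=\varrho^{-1/4}$. If $N_0$ is large, (2) propagates the bound
$$\eta_N\le\frac{\theta^N}{16C_0N^3}$$
from $N$ to $2N$ for every $N\ge N_0$. This bound also keeps all evaluation points in the domain of $\Phi$. At $N_0$, interpolants of the exact solution for $\bar z$ satisfy it strictly. Stored rational approximations of their virtual variables therefore start the iteration for all $z^a$ near $\bar z$. We stop at $N=\mathcal O(q)$ and add the budgets.

For the last assertion, adjoin the duration $T$ as a constant state and use the field $T\Phi/2$. $\square$

## IV. The Algebra of Fast Functions

A nonzero analytic germ is not identically zero along some rational direction through its base point. Thus Weierstrass preparation always applies after a rational linear change of variables. Such changes preserve fastness. The base points below are arbitrary real points, and the programs never need to know them exactly.

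**Lemma 1.**

1. *Sums, products, compositions and partial derivatives of fast functions are fast.*
2. *If $\phi=\gamma\psi$, where $\phi,\gamma$ are fast germs, $\gamma$ is not the zero germ and $\psi$ is analytic, then $\psi$ is fast.*
3. *A function defined implicitly by a fast system with invertible Jacobian is fast.*

*Proof.* The first three claims of part 1 follow from local Lipschitz continuity. For a derivative, use a difference quotient with step $\delta=2^{-q}/C$ and values accurate to $\delta^2$.

In part 2, divide directly if $\gamma$ is nonzero at the base point. Otherwise we may assume that $\gamma$ is a unit times a monic polynomial of degree $k$ in the last variable. Shift that variable by $0,\delta,\dots,k\delta$. One of the shifted points is at distance at least $\delta/2$ from every root, and there $|\gamma|\ge\delta^k/C$. Evaluate $\gamma$ at all $k+1$ points with $\mathcal O(q)$ digits, and form $\phi/\gamma$ where the computed modulus is largest. The result differs from the required value of $\psi$ by $\mathcal O(\delta)$.

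For part 3, Newton's method from a stored rational point converges quadratically, uniformly for nearby arguments. Its $j$th step needs only budget $2^j$. $\square$

Write $P_c(t)=t^k+c_{k-1}t^{k-1}+\dots+c_0$. The next proof uses the classical device of dividing by a generic polynomial [21].

**Lemma 2 (Fast preparation and division).** *Let $\phi(z,t)$ be a fast germ at $(\bar z,\bar t)$ such that $\phi(\bar z,\cdot)$ vanishes to finite order $k$ at $\bar t$. Then*
$$\phi(z,t)=U(z,t)\,P_{c(z)}(t),\qquad P_{c(\bar z)}(t)=(t-\bar t)^k,$$
*where $U$ and $c$ are fast and $U$ does not vanish. The remainder of any fast germ on division by $P_{c(z)}$ has fast coefficients.*

*Proof.* The case $k=0$ is trivial. Let $\bar c$ be the coefficient vector of $(t-\bar t)^k$. For a fast germ $\psi$ and $c$ near $\bar c$, Cauchy's formula on a small fixed circle about $\bar t$ gives
$$\psi=\Theta P_c+R_\psi(z,c;t),\qquad \Theta=\frac1{2\pi i}\oint\frac{\psi(z,\zeta)\,d\zeta}{P_c(\zeta)(\zeta-t)}.\tag{3}$$
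Here $R_\psi$ has degree less than $k$ in $t$. Its coefficients are holomorphic in $(z,c)$ and real at real points.

These coefficients are fast. Approximate the roots of $P_c$ by (F3), and move them by $\mathcal O(\delta)$ so that they are at least $\delta$ apart. The resulting points are the exact roots of some $P_{\tilde c}$ with $|\tilde c-c|\le C\delta$. The polynomial $R_\psi(z,\tilde c;\cdot)$ interpolates $\psi(z,\cdot)$ at these points. Hence $k$ values of $\psi$, accurate to $\delta^k$, determine it to within $C\delta$. It differs from $R_\psi(z,c;\cdot)$ by $\mathcal O(\delta)$.

Now take $\psi=\phi$. At $(\bar z,\bar c)$ the remainder vanishes and $\Theta(\bar t)\ne0$. By (3), the derivative of $R_\phi$ with respect to $c$ is multiplication by $-\Theta$ modulo $(t-\bar t)^k$, which is invertible. Lemma 1 gives a fast solution $c(z)$ of $R_\phi=0$ and shows that the quotient $U$ is fast. The remainder of $\psi$ is $R_\psi(z,c(z);t)$. $\square$

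**Lemma 3.** *If a linear system $Aw=b$ with fast germs as entries has an analytic solution germ, then it has a fast one.*

*Proof.* We follow Hermann's reduction for polynomial systems [22] and use induction on the number of variables. The case $A=0$ is trivial. Otherwise discard dependent rows and multiply by the adjugate of a maximal nonsingular submatrix. This gives the equivalent system
$$\gamma w'+A''w''=b',$$
where $w=(w',w'')$, the entries are fast, and $\gamma$ is a nonzero germ.

If $\gamma$ is a unit, take $w''=0$. This covers the case of no variables. Otherwise change coordinates and write $\gamma=UP_{c(z)}$ by Lemma 2. We must solve
$$A''w''\equiv b'\pmod{P_{c(z)}}.$$
The quotient ring is free over the germs in $z$, with basis $1,t,\dots,t^{k-1}$. In this basis the congruence is a linear system in one fewer variable. Its entries are fast by Lemma 2, and it has an analytic solution. Induction gives a fast $w''$, and part 2 of Lemma 1 gives a fast $w'$. $\square$

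Preparation in $y$ fails for a family $\phi(s,y)$ at parameters where $\phi(s,\cdot)$ vanishes identically. The next lemma removes this obstacle. It is a fast version of the finiteness argument in [11].

**Lemma 4 (Normal form).** *Let $\phi(s,y)$ be a nonzero fast germ at $(\bar s,\bar y)$, with $y\in\mathbb R^d$ and $d\ge1$. There are fast germs $\alpha_i,g_i$ such that*
$$\phi(s,y)=\sum_{i=1}^r\alpha_i(s)\,g_i(s,y)\tag{4}$$
*and the germs $g_i(\bar s,\cdot)$ are linearly independent over $\mathbb R$. For every unit vector $\bar\beta\in\mathbb R^r$ there are rational linear coordinates $y=(y',t)$ in which*
$$\sum_i\beta_ig_i(s,y)=U(s,\beta,y)\,P_{c(s,\beta,y')}(t)\tag{5}$$
*near $(\bar s,\bar\beta,\bar y)$, with $U$ and $c$ as in Lemma 2.*

*Proof.* Let $Y$ be a small open ball about $\bar y$. For a nonempty open set $Y_1\subset Y$, let $I$ be the ideal of analytic germs at $\bar s$ generated by the $\phi(\cdot,y)$ with $y\in Y_1$ rational.

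For each $l$, the class of $\phi(\cdot,y)$ modulo $I+\mathfrak m^l$ is an analytic function of $y\in Y$ with values in a finite-dimensional space. It vanishes on a dense subset of $Y_1$, so it vanishes identically. By Krull's theorem, $I$ contains $\phi(\cdot,y)$ and all its $y$-derivatives for every $y\in Y$. In particular, $I$ does not depend on $Y_1$.

Choose rational points $y_i$ such that the germs $\alpha_i=\phi(\cdot,y_i)$ give a basis of $I/\mathfrak mI$. These germs are fast and generate $I$. Every Taylor polynomial of $\phi$ in $y-\bar y$ has coefficients in $I$. Krull's theorem at $(\bar s,\bar y)$ therefore gives (4) with analytic $g_i$. By Lemma 3, the $g_i$ can be taken fast.

The class of $\phi(\cdot,y)$ in $I/\mathfrak mI$ has coordinates $g_i(\bar s,y)$. These classes span as $y$ ranges over any neighborhood of $\bar y$, which proves linear independence. Hence the left side of (5) is a nonzero germ in $y$ at $(\bar s,\bar\beta)$, and Lemma 2 applies. $\square$

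## V. Global Minimization of Fast Functions

### A. Sampling an Approximate Zero Set

**Theorem 1.** *Let $S\subset\mathbb R^n$ and $D\subset\mathbb R^d$ be compact, let $Y\supset D$ be open, and let $\phi$ be fast on a neighborhood of $S\times Y$. There are a constant $\kappa$ and a program with the following property. For $s\in S$ and all sufficiently small $\epsilon=2^{-q}$, the program lists boundedly many points of $Y$ within budget $q$. Every $y\in D$ with $|\phi(s,y)|\le\epsilon^\kappa$ can be joined to a listed point by a path in $Y$ along which $|\phi(s,\cdot)|\le\epsilon$.*

*Proof.* We use induction on $d$, for all $n$ at once. If $d=0$, list the only point.

Let $d\ge1$. It suffices to treat $(s,y)$ near an arbitrary point $(\bar s,\bar y)\in S\times D$. Indeed, finitely many such neighborhoods cover $\{\bar s\}\times D$, and we merge their lists. Finitely many of the resulting neighborhoods of $\bar s$ cover $S$.

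*Step 1: Reduction to a polynomial in one variable.* If $\phi$ is the zero germ, one listed point suffices. Otherwise use (4) on a small convex neighborhood. Within budget $q$, we can certify one of the inequalities $|\alpha(s)|\le2\epsilon^2$ and $|\alpha(s)|\ge\epsilon^2$. In the first case $|\phi(s,\cdot)|\le\epsilon$ on the whole neighborhood, and one listed point again suffices.

In the second case, put $\beta=\alpha(s)/|\alpha(s)|$. Compute it once to $\mathcal O(q)$ digits, and treat $(s,\beta)$ as the parameter from now on. Finitely many neighborhoods on which (5) holds cover the unit sphere. Select one that contains $\beta$, and write $P=P_{c(s,\beta,y')}$. Then
$$\epsilon^2|P(t)|/C\le|\phi(s,y',t)|\le C|P(t)|.\tag{6}$$

Let $k=\deg P$. If $k=0$, no point qualifies when $\kappa>2$. If $k\ge1$, choose boxes $D_k\subset\dots\subset D_0$ that are neighborhoods of $\bar y'$, each in the interior of the next. By shrinking them and the parameter neighborhood, we can arrange two things for some $\rho>0$. All roots of $P$ lie within $\rho$ of $\bar t$. The set $D_0\times[\bar t-2\rho,\bar t+2\rho]$ lies in the part of $Y$ where (6) holds.

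*Step 2: Projection.* For $1\le j\le k$, consider the partitions of the $k$ complex roots of $P$ into at most $j$ groups. Let $\omega_j$ be the least possible value of the largest group diameter. This is a continuous semialgebraic function of $c$. It vanishes exactly when $P$ has at most $j$ distinct roots.

That condition means $\deg\gcd(P,P')\ge k-j$. Hence $\omega_j$ has the same zeros as the polynomial $\Delta_j(c)$, the sum of the squared minors of order $k+j$ of the Sylvester matrix of $P$ and $P'$. In particular, $\omega_k=\Delta_k=0$. By (F2), each of $\omega_j$ and $\Delta_j$ is bounded by a constant times a positive power of the other.

Apply the induction hypothesis to the fast functions $\Delta_j(c(s,\beta,y'))$. We obtain an integer $\mu\ge1$ such that, for small $\delta$, a list $\Sigma_j(\delta)\subset D_{j-1}$ of bounded size can be computed within budget $\log(1/\delta)$ with this property:

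$(*)$ Every $y'\in D_j$ with $\omega_j\le\delta^\mu$ is joined to $\Sigma_j(\delta)$ by a path in $D_{j-1}$ along which $\omega_j\le\delta$.

Set $\delta_1=\epsilon^2$ and $\delta_j=\delta_{j-1}^{2\mu}$. For each $j$ and each $y'\in\Sigma_j(\delta_j)$, compute approximations $\tilde\zeta$ of all roots of $P$ to within $\delta_1$. List the points $(y',\operatorname{Re}\tilde\zeta)$. All tolerances are fixed powers of $\epsilon$, so this is within budget $q$.

*Step 3: Lifting paths.* Say that a real point $(y',t)$ has *level $j$* if $y'\in D_j$, $\omega_j\le\delta_j^\mu$, and $t$ is within $\delta_j$ of a root. If $\kappa$ is large, (6) shows that $|\phi|\le\epsilon^\kappa$ implies $|P(t)|\le\delta_k^k$. Thus every qualifying point near $\bar y$ has level $k$.

We claim that a point of level $j$ can be joined to a listed point or, if $j\ge2$, to a point of level $j-1$. Along the path, $y'$ stays in $D_0$ and $t$ stays within $2\delta_1$ of a root. By (6), $|\phi|\le C\delta_1\le\epsilon$ on such a path. So at most $k$ applications of the claim prove the theorem.

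If $j\ge2$ and $\omega_{j-1}\le\delta_{j-1}^\mu=\sqrt{\delta_j}$, the point already has level $j-1$. Otherwise follow the path given by $(*)$ with $\delta=\delta_j$. Stop at its end or, if $j\ge2$, at the first point where $\omega_{j-1}=\sqrt{\delta_j}$.

On this portion the roots form exactly $j$ groups of diameter at most $\delta_j$. Distinct groups are at least $\sqrt{\delta_j}-2\delta_j>4\delta_j$ apart, since merging two closer groups would give $\omega_{j-1}<\sqrt{\delta_j}$. The groups are therefore uniquely determined, move continuously, and are permuted by complex conjugation. The centroid of a self-conjugate group is real. The centroid of any other group is farther than $\delta_j$ from the real axis.

Initially some root is within $\delta_j$ of the real number $t$, so its group is self-conjugate. By continuity, the centroid of that group remains real. It always lies within $\delta_j$ of each root in the group. Move $t$ to the centroid along a segment, and then let it follow the centroid.

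If the path stops because $\omega_{j-1}=\sqrt{\delta_j}$, we have reached level $j-1$. Otherwise $y'\in\Sigma_j(\delta_j)$. A last segment moves $t$ to $\operatorname{Re}\tilde\zeta$ for a root $\zeta$ in the group, and it stays within $2\delta_1$ of $\zeta$. $\square$

### B. From Samples to Minimizers

**Theorem 2.** *Let $S,Q$ be boxes, and let $\psi$ be fast near $S\times Q$. One program returns, for every $s\in S$ and within budget $q$, a point $y\in Q$ with*
$$\psi(s,y)\le\min_Q\psi(s,\cdot)+2^{-q}.$$

*Proof.* Write each coordinate of $y$ as an affine function of $\sin\theta_i$ with the required range. The sine is fast by its Taylor series. Thus $\psi$ becomes a fast periodic function of $\theta\in\mathbb R^d$. It has a global minimizer in $D=[-4,4]^d$, which is a zero of the fast function $\phi=|\nabla_\theta\psi|^2$.

Apply Theorem 1 with $Y=(-5,5)^d$. Some listed point is joined to that minimizer by a path on which $\phi\le\epsilon$.

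To bound the variation of $\psi$ on this path, consider the set of all $(s,\epsilon,a,b)$ with $s\in S$, $0\le\epsilon\le1$, $a\le b$ and
$$[a,b]\subset\{\psi(s,\theta):\theta\in[-5,5]^d,\ \phi(s,\theta)\le\epsilon\}.$$
This set is compact and subanalytic. Where $\epsilon=0$, Sard's theorem gives $a=b$. By (F2), $(b-a)^\nu\le C\epsilon$ on the whole set.

The values of $\psi$ on the path fill an interval. So the listed point is optimal to within $C\epsilon^{1/\nu}$. Take $\epsilon$ to be a sufficiently high fixed power of $2^{-q}$, evaluate $\psi$ on the list, and return the best point. $\square$

### C. Path Constraints

**Definition 3.** A set is *fast-presented* if it is a finite union of coordinate projections of sets $\{\phi=0\}\cap Q$, where $Q$ is a box and $\phi$ is fast near $Q$.

Such sets are compact and subanalytic. They are closed under finite unions and projections. They are also closed under finite intersections: use separate auxiliary variables and add the squares of the equations.

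**Lemma 5.** *If $Q$ is a box and $\phi(\xi,t)$ is fast near $Q\times[-1,1]$, then*
$$\{\xi\in Q:\phi(\xi,t)\le0\text{ for all }t\in[-1,1]\}$$
*is fast-presented.*

*Proof.* Apply Lemma 4, with $d=1$, at every point of $Q\times[-1,1]$ where the germ of $\phi$ is nonzero. Then subdivide $Q$ and $[-1,1]$ finely. By compactness and the closure properties above, it suffices to treat one cell $Q'\times[t_1,t_2]$. On this cell, either $\phi=0$, which is trivial, or (4) holds and (5) holds for $\beta$ in each of finitely many boxes covering the unit sphere.

On each such box, $U$ has a constant sign $\sigma$. By (F4), the constraint holds at $\xi\in Q'$ exactly when either $\alpha(\xi)=0$, or the system
$$\alpha(\xi)=\rho\beta,\qquad|\beta|^2=1,\qquad-\sigma P_{c(\xi,\beta)}=A^2+(t-t_1)(t_2-t)B^2$$
has a solution with $\rho\ge0$ and $\beta$ in one of the boxes.

Comparing coefficients of $t$ gives finitely many fast equations in $\xi,\rho,\beta$ and the coefficients of $A$ and $B$. The number $\rho$ is bounded. So are those coefficients, because both terms on the right are nonnegative and bounded on $[t_1,t_2]$. Hence all auxiliary variables may be confined to boxes. $\square$

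## VI. The Complexity Theorem for Trajectory Optimization

Let $s$ range over a compact set $S$, and consider
$$(P_s)\quad\left\{\begin{array}{ll}
\text{Minimize}&E(s,x(0),x(t_f))\\
\text{subject to}&\dot x=f(x,u),\\
&e(s,x(0),x(t_f))\le0,\\
&h(x(t),u(t))\le0.
\end{array}\right.$$
The state, control and constraints are vector-valued, and $t_f\ge0$ is free. Clocks and running costs are included as states, and an equality is written as two inequalities. Let $V(s)$ be the optimal cost.

**Hypothesis 1.** The functions $E,e$ are real analytic on their Euclidean spaces, and $f,h$ are real analytic on an open set. Function calls evaluate them on complex neighborhoods of these domains.

A *mode* consists of an analytic vector field $\Phi$ and an analytic control law $u=K(z)$ on an open set of points $z=(x,w)$. We require that $(x,K(z))$ lie in the domain of $f$ and $h$, and that the $x$-component of $\Phi$ be $f(x,K(z))$. We also require that the holomorphic extensions of $\Phi$ and $K$ can be evaluated in $\mathcal O(1)$ operations. The auxiliary variable $w$ is typically a costate.

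**Hypothesis 2.** There are finitely many modes, a compact subset of the domain of each, and numbers $M$ and $T$ with the following property. For every $s\in S$, some global minimizer of $(P_s)$ consists of at most $M$ arcs. Each arc lasts at most $T$ and is generated by a trajectory of one mode within its compact set. The variable $w$ may jump between arcs.

**Remark 1.** Regular, bang, singular and boundary arcs are all allowed, and their order may depend on $s$. For example, where the Hamiltonian $H$ has invertible $\partial_u^2H$, differentiating $\partial_uH=0$ gives a mode with $w=(\lambda,u)$. Derivatives of the data cost $\mathcal O(1)$ operations by difference quotients. Conjugate points and nonisolated minimizers are not excluded.

**Theorem 3 (Global solution at FFT cost).** *Let Hypotheses 1 and 2 hold. There is a program that, given $s\in S$ and $p\ge2$, uses $\mathcal O(p\log p)$ operations on $\mathcal O(p)$-digit numbers, including $\mathcal O(p)$ function calls. The constants are independent of $s$ and $p$. It returns at most $M$ arcs, each given by a duration, a Birkhoff state interpolant and a Lagrange control interpolant on $\mathcal O(p)$ Chebyshev points. The output has the following properties.*

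1. *There is $s'$ with $|s'-s|\le2^{-p}$ and an exactly feasible trajectory of $(P_{s'})$ whose cost is at most $V(s)+2^{-p}$. Its durations, and its states and controls in the normalized time of each arc, are uniformly within $2^{-p}$ of the output.*
2. *If $S$ is a box and $V$ is continuous on $S$, that trajectory can be taken to be a global minimizer of $(P_{s'})$, with $s'\in S$. The program then also returns $V(s)$ to within $2^{-p}$.*

*Proof.*

*Step 1: Finitely many fast problems.* Fix a mode. Consider the pairs (initial point, duration in $[0,T]$) whose trajectories stay in its compact set. They form a compact subset of the open domain of the flow. Cover this subset by finitely many boxes that lie in that domain and have nonnegative durations. Let $\bar S$ be a box containing $S$, with $\bar S=S$ if $S$ is a box.

Choose a sequence of at most $M$ modes and one covering box for each. There are finitely many choices. For one choice, let $y$ collect the initial points and durations. Let $X$ be the set of pairs $(s,y)$, with $s\in\bar S$ and $y$ in the chosen boxes, for which the state is continuous at the junctions and all constraints hold.

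By Proposition 1, the cost $J(s,y)$ is fast, and so are the junction and endpoint functions. The path constraints are fast functions of $y$ and normalized time. By Lemma 5, $X$ is fast-presented; constraints that do not involve time are a special case of that lemma.

Every point of $X$ describes a feasible trajectory. By Hypothesis 2, for $s\in S$ the least value of $J(s,y)$ over all the sets $X$ is $V(s)$.

*Step 2: Penalization.* List the nonempty pieces $\{\phi=0\}\cap Q$ in the presentations of these sets. Denote their variables by $(\hat s,y,\chi)$, where $\chi$ is auxiliary. On each $Q$, consider the fast function
$$\psi=\eta J(\hat s,y)+\phi(\hat s,y,\chi)^2+|\hat s-s|^2,$$
with parameter $(s,\eta)\in\bar S\times[0,1]$. Its least value over all pieces is at most $\eta V(s)$.

Apply Theorem 2 to each piece and keep the best result. Within budget $\log(1/\eta)$, this gives a point with $\psi\le\eta V(s)+\eta^2$. Since $J$ and $V$ are bounded,
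$$J(\hat s,y)\le V(s)+\eta,\qquad\phi^2+|\hat s-s|^2\le C\eta .$$
By (F2), the distance from this point to $\{\phi=0\}\cap Q$ is at most a constant times a positive power of $|\phi|$. Hence there are $(s',y')\in X$ and a fixed $a>0$ such that
$$|s'-s|+|y'-y|\le C\eta^a,\qquad J(s',y')\le V(s)+C\eta^a.\tag{7}$$

*Step 3: The output.* Take $\eta$ to be a sufficiently high fixed power of $2^{-p}$. Compute the arcs specified by $y$ using Proposition 1, and interpolate $K(z)$ at the nodes. The controls are uniformly holomorphic near $[-1,1]$, so $\mathcal O(p)$ nodes suffice for them too. The arcs depend Lipschitz continuously on $y$. Part 1 now follows from (7).

*Step 4: Continuous value.* Under the assumptions of part 2, Step 1 and (F2) show that $V$ is subanalytic. Applying (F2) to $|V(s)-V(s')|$ and $|s-s'|$ shows that it is Hölder continuous. By (7),
$$0\le J(s',y')-V(s')\le C\eta^{b}$$
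for some fixed $b>0$.

The function $J-V$ is continuous and subanalytic on the compact set $X$. If it has no zero, this $X$ cannot be selected when $\eta$ is small. Otherwise (F2) places $(s',y')$ within a constant times a fixed power of $\eta$ of its zero set. Points of that set describe global minimizers. Taking $\eta$ to be a higher power of $2^{-p}$ proves the first assertion of part 2. The same estimates show that $J(\hat s,y)$ approximates $V(s)$ as required. $\square$

**Remark 2.** The change from $s$ to $s'$ cannot be avoided in part 2. The minimizer may jump as $s$ varies, while a program reads only finitely many digits of $s$.

**Remark 3.** If the data and modes are polynomials with rational coefficients, no function calls are needed. With fast integer multiplication [23], the total cost is $\mathcal O(p^2\log^2p)$ bit operations.

The following two classes need no separate assumption about their minimizers. In both, the data are evaluated as in Hypothesis 1.

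**Corollary 1 (Nonlinear optimal feedback).** *Let $f_0,G,F,E$ be real analytic on $\mathbb R^n$. Suppose that $f_0,G$ grow at most linearly and that $F,E$ are bounded below. For $s$ in a box, consider*
$$\text{minimize } E(x(1))+\int_0^1\big(F(x)+\tfrac12|u|^2\big)\,dt,\qquad\dot x=f_0(x)+G(x)u,\quad x(0)=s .$$
*Both parts of Theorem 3 hold. In particular, $V(s)$ and a globally optimal feedback value for a state within $2^{-p}$ of $s$ can be computed to $p$ bits in $\mathcal O(p\log p)$ operations.*

*Proof.* Comparison with $u=0$ confines the competing controls to one ball in $L^2$, uniformly in $s$. By Gronwall's inequality, their states are uniformly bounded and equicontinuous. Since the dynamics are affine in $u$, weak compactness and lower semicontinuity give a minimizer. On that ball the cost is uniformly Lipschitz in $s$, so $V$ is continuous.

A minimizer satisfies $u=-G(x)^T\lambda$ with $\lambda(1)=\nabla E(x(1))$. The adjoint equation is linear in $\lambda$, with coefficients bounded in $L^1$. Hence $\lambda$ is uniformly bounded. Hypothesis 2 holds with $M=1$, and the only mode is the Hamiltonian system together with the clock and the accumulated cost. $\square$

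**Corollary 2 (Bounded controls).** *Consider $\dot x=Ax+Bu$ on $[0,1]$, with $x(0)=s$ and $u\in[-1,1]^m$. Let the endpoint cost and constraints be analytic, and let the problem be feasible for every $s$ in a compact set. Then Theorem 3 applies.*

*Proof.* The reachable set is compact, so a minimizer exists. This set is a translate of a sum of compact, convex, symmetric sets $R_i$, one for each column $b_i$ of $B$.

Each nonzero point of $R_i$ is a multiple, by a factor in $(0,1]$, of a relative boundary point. That boundary point is reached by the control $\operatorname{sign}(\lambda^Te^{A(1-t)}b_i)$, for a supporting vector $\lambda$ such that this function is not identically zero. The function solves a fixed linear differential equation with constant coefficients, so it has boundedly many zeros in $[0,1]$.

Thus every reachable point is reached by a piecewise constant control with boundedly many pieces. Use the mode $w=u$, $\dot w=0$. $\square$

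## VII. Lower Bounds

The program in Theorem 3 is tailored to its problem. A matching lower bound must therefore exhibit one problem that is costly for every program. We use a Gaussian argument of the kind standard in information-based complexity [24].

**Theorem 4.** *There is a problem satisfying Hypotheses 1 and 2 for which every program that returns the optimal cost to within $2^{-p}$ makes more than $p/10$ function calls for all large $p$.*

*Proof.* Let $F(t)=\sum_k\xi_k(t/2)^k$, with independent standard real Gaussian coefficients. Almost surely, $F$ is holomorphic for $|t|<2$. Minimize $\int_0^1(F(t)+u^2)\,dt$. Both hypotheses hold, with the single mode $u=0$, and $V=\int_0^1F$. Let function calls return rounded values, so that each reveals no more than one value of $F$.

Suppose that a program calls $F$ at points $t_1,\dots,t_n$, each chosen from the preceding answers. Conditioned on the exact values, $V$ is Gaussian. Its standard deviation is the supremum of $\int_0^1g$ over series $g=\sum g_k(t/2)^k$ with real coefficients, $\sum g_k^2\le1$, and $g(t_i)=0$ for all $i$.

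The Blaschke product for the disc $|t|<2$ with zeros $t_i,\bar t_i$ is such a series. On $[0,1]$ it is at least $\prod_i(|t-t_i|/3)^2$. Since $\int_0^1\ln|t-t_i|\,dt\ge-\ln(2e)$, Jensen's inequality gives
$$\int_0^1g\ge(6e)^{-2n}\ge2^{-9n}.$$

So a given program succeeds with at most $p/10$ calls with probability at most $2^{-p/10}$. By the Borel–Cantelli lemma, almost surely it does so for only finitely many $p$. There are countably many programs, so almost every $F$ has the required property. $\square$

**Remark 4.** Polynomial data also need $\Omega(p)$ output coefficients. The equation $\dot x=x^2$, $x(0)=1/2$, has the solution $1/(2-t)$ on $[0,1]$. A piecewise polynomial with $N$ coefficients in total has a piece of some length $\ell$ and degree $n$ with $n+1\le N\ell$. The solution satisfies $x^{(n+1)}/(n+1)!\ge2^{-n-2}$. A divided difference at the $n+2$ Chebyshev extreme points of that piece then shows that the error is at least
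$$(\ell/8)^{n+1}\ge(\ell/8)^{N\ell}\ge8^{-N}.$$
An error of $2^{-p}$ therefore requires $N\ge p/3$.

**Remark 5.** Hypothesis 2 cannot be dropped. Identify $\mathbb R^2$ with $\mathbb C$, and impose
$$\dot r=-1,\quad\dot x=u,\quad r^2u=(i-2r)x,\qquad r(0)=x(0)=1,\quad r(t_f)=0 .$$
The data are polynomial. The only feasible trajectory is $x=r^2e^{i(1/r-1)}$, and its control is bounded. The real part of $x$ takes values beyond $\pm2^{-p}$, with alternating signs, on the order of $2^{p/2}$ times. Any piecewise polynomial within $2^{-p}$ of it therefore has $\Omega(2^{p/2})$ coefficients.

## VIII. Conclusions

For a fixed analytic problem that satisfies the two hypotheses, a global solution has the same order of cost as one Birkhoff matrix-vector product on a grid of $\mathcal O(p)$ points. This holds at every parameter value, including those where minimizers merge, jump or form continua. In the worst case, the number of function calls is of order exactly $p$, and the operation count lies between $p$ and $p\log p$ in order.

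The result concerns the dependence on accuracy. Its constants come from compactness and from Łojasiewicz exponents, and they may be very large. The proof does not give a procedure for deriving the program from the problem data, and it makes no claim about existing solvers or the direct transcriptions of [1]. Making the construction effective, and deciding whether the logarithmic factor is necessary, remain open.

## References

[1] I. M. Ross, "A Universal Birkhoff Theory for Fast Trajectory Optimization," arXiv:2308.01400, 2023.

[2] L.-L. Wang, M. D. Samson and X. Zhao, "A Well-Conditioned Collocation Method Using a Pseudospectral Integration Matrix," *SIAM J. Sci. Comput.*, Vol. 36, 2014.

[3] A. Javeed, D. Ridzal, D. Kouri and I. M. Ross, "A Fast Matrix-Free Method for Low-Thrust Trajectory Optimization," *AAS/AIAA Astrodynamics Specialist Conference*, 2023.

[4] R. Minnozzi and M. Sagliano, "Theoretical and Computational Advances in Birkhoff Pseudospectral Transcription for Aerospace Optimal Control," arXiv:2610.17842, 2026.

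[5] W. W. Hager, H. Hou and A. V. Rao, "Convergence Rate for a Gauss Collocation Method Applied to Unconstrained Optimal Control," *J. Optim. Theory Appl.*, Vol. 169, 2016.

[6] S. Olver and A. Townsend, "A Fast and Well-Conditioned Spectral Method," *SIAM Review*, Vol. 55, 2013.

[7] R. P. Brent and H. T. Kung, "Fast Algorithms for Manipulating Formal Power Series," *J. ACM*, Vol. 25, 1978.

[8] A. Bostan, F. Chyzak, F. Ollivier, B. Salvy, É. Schost and A. Sedoglavic, "Fast Computation of Power Series Solutions of Systems of Differential Equations," *Proc. SODA*, 2007.

[9] A. Kawamura, N. Müller, C. Rösnick and M. Ziegler, "Computational Benefit of Smoothness: Parameterized Bit-Complexity of Numerical Operators on Analytic Functions and Gevrey's Hierarchy," *J. Complexity*, Vol. 31, 2015.

[10] A. Kawamura, "Lipschitz Continuous Ordinary Differential Equations Are Polynomial-Space Complete," *Computational Complexity*, Vol. 19, 2010.

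[11] J. Denef and L. van den Dries, "$p$-adic and Real Subanalytic Sets," *Ann. of Math.*, Vol. 128, 1988.

[12] L. van den Dries, "On the Elementary Theory of Restricted Elementary Functions," *J. Symbolic Logic*, Vol. 53, 1988.

[13] G. E. Collins, "Quantifier Elimination for Real Closed Fields by Cylindrical Algebraic Decomposition," *Lecture Notes in Computer Science*, Vol. 33, 1975.

[14] J. Renegar, "On the Computational Complexity of Approximating Solutions for Real Algebraic Formulae," *SIAM J. Comput.*, Vol. 21, 1992.

[15] P. Brunovský, "Every Normal Linear System Has a Regular Time-Optimal Synthesis," *Math. Slovaca*, Vol. 28, 1978.

[16] H. J. Sussmann, "A Bang-Bang Theorem with Bounds on the Number of Switchings," *SIAM J. Control Optim.*, Vol. 17, 1979.

[17] E. Bierstone and P. D. Milman, "Semianalytic and Subanalytic Sets," *Publ. Math. IHÉS*, Vol. 67, 1988.

[18] V. Y. Pan, "Solving a Polynomial Equation: Some History and Recent Progress," *SIAM Review*, Vol. 39, 1997.

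[19] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975, Sec. 1.21.

[20] L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, 2013.

[21] B. Malgrange, *Ideals of Differentiable Functions*, Oxford University Press, 1966.

[22] G. Hermann, "Die Frage der endlich vielen Schritte in der Theorie der Polynomideale," *Math. Ann.*, Vol. 95, 1926.

[23] D. Harvey and J. van der Hoeven, "Integer Multiplication in Time $O(n\log n)$," *Ann. of Math.*, Vol. 193, 2021.

[24] J. F. Traub, G. W. Wasilkowski and H. Woźniakowski, *Information-Based Complexity*, Academic Press, 1988.
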